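\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf
Nearly Maximal Multivariate Information on Small Alphabets:\\ Approximate MDS Codes of Unbounded Length
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The Cohesion measure of order $k$ attains its upper bound exactly on maximum distance separable (MDS) codes, in which any $k$ of the $n$ variables are uniform and determine the rest. For $k\geq2$ this forces an alphabet of size $q\geq n-k+1$. We show that the barrier disappears once a small error is tolerated, even if the error must be small for every set of $k$ variables. Call a code with $q^k$ messages $\varepsilon$-MDS if each set of $k$ coordinates determines all but an $\varepsilon$ fraction of the messages. At any fixed positive rate, and for $q$ the square of a large enough prime power, we construct such codes of unbounded length with $\varepsilon=2/(\sqrt q-1)$. Their encoders are quadratic, and all their subset entropies are within $\varepsilon$ of those of an MDS code. For arbitrary $n$ and $k$, some alphabet of size polynomial in $\ln(en/k)$ and $1/\varepsilon$ suffices. For fixed $k\geq2$ and $0<\varepsilon<4/9$, we determine the greatest possible length over every large alphabet to be $\exp(\Theta(q^k))$.
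\end{abstract}

\section{INTRODUCTION}
\label{sec1}

A system has dependence of a single, sharply defined order when any $k$ of its parts look independent and yet fix the state of all the others. Such systems are the extreme cases against which measures of multivariate information are calibrated. Reing, Ver Steeg and Galstyan \cite{reing} made this precise for a family of measures due to Fujishige \cite{fujishige}, which they named Cohesion. They showed that the upper bound on the $k$th measure is met by maximum distance separable (MDS) codes, provided that the alphabet is large enough.

The proviso is severe. An MDS code of length $n$ and dimension $k\geq2$, linear or not, needs at least $n-k+1$ symbols \cite{bush,mws}, and the MDS conjecture predicts about $n$. Neurons, genes and storage cells do not acquire more states as the system around them grows. For this reason \cite{reing} closes by asking what happens on small alphabets, and suggests that the answer is given by linear structures whose matroid is as nearly uniform as the field permits.

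Behind this lies a more basic question. Does dependence of a sharp order really require a large alphabet, or is the requirement a consequence of asking for exact equality? If we only want \textit{most} sets of $k$ variables to behave well, a random linear code over a fixed large field is enough. However, the remaining sets then fail completely, and no linear code can avoid this. Unstructured random codes treat all sets alike, but every set fails for most messages, however large the alphabet. We ask for a small error on \textit{every} set, with no loss of rate and no shared randomness.

We show that this can be achieved at any fixed positive rate on suitable alphabets whose size does not depend on $n$. For fixed $k$, we also find the order of magnitude of the least alphabet, which drops from $n$ to $(\ln n)^{1/k}$. The constructions rest on one idea: part of each symbol announces which linear equation the rest of the symbol satisfies, and the announcement is itself made of message, so that it costs nothing.

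Section \ref{sec2} defines the problem, summarizes the results, and illustrates the idea for $k=2$. Section \ref{sec3} collects the facts we need about linear codes and random matrices. The constructions and proofs are in Section \ref{sec4}. Section \ref{sec5} discusses related work and draws consequences for secret sharing and entanglement, and Section \ref{sec6} describes what remains open.

\section{COHESION AND APPROXIMATE MDS CODES}
\label{sec2}

\subsection{Exact Maximizers}

Let $X=(X_1,\ldots,X_n)$ take values in $Q^n$, where $|Q|=q\geq2$, and let $X_A$ be its restriction to $A\subseteq[n]$. Entropies are taken to base $q$. The measure \textit{\textbf{Cohesion-k}} is
\begin{equation*}
\mathcal{C}^{(k)}(X)=\sum_{|A|=k}H(X_A)-\binom{n-1}{k-1}H(X).
\end{equation*}
Since $H(X_A)$ is at most both $H(X)$ and $k$, we have $\mathcal{C}^{(k)}\leq k\binom{n-1}{k}$. For $1\leq k<n$, equality holds exactly when
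\begin{equation}
H(X_S)=\min(|S|,k)\quad\text{for all }S\subseteq[n].
\label{eq:exact}
\end{equation}
The right side is the rank function of the uniform matroid $U_{k,n}$. Equivalently, $X$ is uniform on an \textit{\textbf{MDS code}}: a set of $q^k$ words, each determined by any $k$ of its coordinates.

\subsection{Allowing an Error}

A \textit{\textbf{code}} of length $n$ and dimension $k$ is a map from a set of exactly $q^k$ messages to $Q^n$. We write $W$ for a uniformly random message and $X$ for its image. A set $A$ of coordinates \textit{\textbf{determines}} a message if no other message has the same symbols on $A$. The code is \textit{\textbf{$\varepsilon$-MDS}} if
\begin{equation*}
\Pr[A\text{ determines }W]\geq1-\varepsilon\quad\text{for every }|A|=k.
\end{equation*}
Each $X_A$ is then within $\varepsilon$ of uniform in total variation, and $\varepsilon=0$ gives the usual MDS codes.

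We call an $\varepsilon$-MDS code \textit{\textbf{strong}} if also $H(W|X_A)\leq\varepsilon$ for every $|A|=k$. In that case $H(X_A)\geq k-\varepsilon$. Removing a variable lowers the entropy by at most one, and adding a variable cannot lower it, so
\begin{equation}
\min(|S|,k)-\varepsilon\leq H(X_S)\leq\min(|S|,k)
\label{eq:approx}
\end{equation}
for all $S\subseteq[n]$. Thus every one of the $\binom nk$ marginal terms of \textit{Cohesion-k} is nearly maximal at the same time.

Neither standard source of codes helps here. In a linear code, a set $A$ determines all messages or none, so a linear $\varepsilon$-MDS code with $\varepsilon<1$ is already MDS. In a uniformly random code, a given set determines an expected fraction $(1-q^{-k})^{q^k-1}\approx1/e$ of the messages.

\subsection{Summary of main results}

\begin{itemize}
\item \textit{\textbf{Fixed alphabets}} (Theorem \ref{thm1}). If $q=r^2$ for a prime power $r>(en/k)^{33}$, there is a strong $\varepsilon$-MDS code with $\varepsilon=2/(\sqrt q-1)$. The condition involves only the rate $k/n$, so the length is unbounded. Encoding uses polynomials of degree two, and decoding is Gaussian elimination.
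\item \textit{\textbf{All parameters}} (Theorem \ref{thm2}). For any $2\leq k\leq n$ and $0<\varepsilon<1$, there is a strong $\varepsilon$-MDS code over some alphabet of size $O\big((\ln(en/k)+1/\varepsilon)^5\big)$.
\item \textit{\textbf{Optimal length}} (Theorem \ref{thm3}). For fixed $k\geq2$ and $0<\varepsilon<4/9$, and every sufficiently large integer $q$, the greatest length of an $\varepsilon$-MDS code is $\exp(\Theta(q^k))$.
\end{itemize}
Some error is unavoidable. Proposition \ref{prop1} shows that $\varepsilon\geq1/(200q)$ whenever $k\geq2$ and $n-k+2\geq200q$.

\subsection{An Example of Order Two}
\label{sec2:d}

Take prime powers $r\leq t$. Fix $r$ slopes in the plane $\F_t^2$ and label them by the elements of $\F_r$. The alphabet consists of the $q=rt$ lines that have one of these slopes. A message is a pair $(u,v)\in\F_t^2\times\F_r^2$, so there are $q^2$ messages.

Each coordinate $i$ is given a table of vectors $b_i(u)\in\F_r^2$, one for each point $u$. It outputs the line through $u$ whose slope has label $\ip{b_i(u)}{v}$. Suppose we observe coordinates $i$ and $j$. Unless the two slopes coincide, the lines cross at $u$. Knowing $u$, we look up $b_i(u)$ and $b_j(u)$. Unless these are linearly dependent, the two labels reveal $v$.

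If the tables are filled at random, each failure has probability about $1/r$. Moreover, the failure rate of a given pair $i,j$ is an average of $t^2$ independent terms, so it exceeds twice its mean with probability $\exp(-\Omega(t^2/r))$. Keeping $r$ fixed and letting $t$ grow, we can therefore afford $\exp(\Omega(q^2))$ coordinates. An exact code has at most $q+1$.

\section{PRELIMINARIES}
\label{sec3}

\subsection{Linear Codes of Small Defect}

We say that a matrix with $K$ rows has \textit{\textbf{defect}} at most $g$ if any $K-g$ of its columns are linearly independent and any $K+g$ of its columns have rank $K$. Generator matrices of MDS codes have defect zero. Over a fixed large field, we can still make the defect a small fraction of $K$.

\begin{Lemma}
\label{lem1}
Let $1\leq k\leq n$, and let $r>(en/k)^{33}$ be a prime power. There is a $2k\times3n$ matrix over $\F_r$ of defect at most $g=\lfloor k/6\rfloor$.
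\end{Lemma}
\begin{proof}
If $k\leq5$ then $r\geq3n$, and a Vandermonde matrix has defect zero. Otherwise $g\geq k/11$. Choose the matrix uniformly at random. A given set of $2k-g$ columns is dependent with probability at most $r^{-g}$, and a given set of $2k+g$ columns fails to span with probability at most $r^{-g}$. There are at most $(en/k)^{3k}$ sets of $3k$ or fewer columns, and $(en/k)^{3k}r^{-g}<1$.
\end{proof}

Algebraic geometry gives explicit matrices over smaller fields \cite{stichtenoth}. Take a curve of genus $g\leq k/6$ over $\F_r$ with distinct rational points $P_0,\ldots,P_{3n}$. Evaluate the Riemann--Roch space of $(2k+g-1)P_0$ at the other $3n$ points. By the Riemann--Roch theorem, the resulting code has dimension $2k$, and its generator matrix has defect at most $g$.

\subsection{Random Matrices}

Write $\nul M$ for the dimension of the kernel of a matrix $M$.

\begin{Lemma}
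\label{lem2}
Any random matrix $M$ over $\F_r$ satisfies
\begin{equation*}
\Pr[\nul M>0]\leq\E\nul M\leq\frac{\E|\ker M|-1}{r-1}.
\end{equation*}
For a uniformly random square matrix, $\E\nul M\leq1/(r-1)$.
\end{Lemma}
\begin{proof}
The first claim follows from $r^j-1\geq j(r-1)$. For a uniform $k\times k$ matrix, each nonzero vector lies in the kernel with probability $r^{-k}$, so $\E|\ker M|\leq2$.
\end{proof}

We also use the Chernoff bound in the following form \cite{mu}. If $Z$ is a sum of independent variables in $[0,1]$ and $\E Z\leq m$, then $\Pr[Z\geq2m]\leq e^{-m/3}$.

\section{NEARLY MAXIMIZING DISTRIBUTIONS}
\label{sec4}

\subsection{A Quadratic Code over a Fixed Alphabet}

Start from a $2k\times3n$ matrix over $\F_r$, and group its columns into triples $(a_i,b_i,c_i)$. The alphabet is $\F_r^2$, so that $q=r^2$, and the $q^k$ messages are the vectors $w\in\F_r^{2k}$. The $i$th symbol is $(z_i,y_i)$, where
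\begin{equation}
z_i=\ip{c_i}{w},\qquad y_i=\ip{a_i}{w}+z_i\ip{b_i}{w}.
\label{eq:quad}
\end{equation}
The encoder is nonlinear, but an observer who sees $z_i$ knows which linear form produced $y_i$. Each observed symbol therefore supplies two linear equations. The defect of the underlying matrix may be proportional to $k$, and the next lemma shows that the product in \eqref{eq:quad} removes almost all of it.

\begin{Lemma}
\label{lem3}
If $r\geq81$ and the matrix has defect at most $g\leq k/6$, then \eqref{eq:quad} is a strong $\varepsilon$-MDS code with $\varepsilon=2/(r-1)$.
\end{Lemma}
\begin{proof}
Fix $A$ with $|A|=k$. For $z\in\F_r^A$, let $M(z)$ be the square matrix with rows $c_i$ and $a_i+z_ib_i$, for $i\in A$. The messages that have the same symbols as $w$ on $A$ form the coset $w+\ker M(z_A)$. The $k$ vectors $c_i$ are independent, so $z_A$ is uniform when $w$ is. Hence the failure probability is $\Pr[\nul M(z)>0]$, and $H(W|X_A)=\frac12\E\nul M(z)$, for uniform $z$. By Lemma \ref{lem2}, it suffices to prove that $\E|\ker M(z)|\leq3$.

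For $\alpha,\beta\in\F_r$ and a uniform $\zeta\in\F_r$,
\begin{equation*}
\Pr[\alpha+\zeta\beta=0]=\tfrac1r+\mathbf{1}[\alpha=\beta=0]-\tfrac1r\mathbf{1}[\beta=0].
\end{equation*}
Apply this with $\alpha=\ip{a_i}{x}$ and $\beta=\ip{b_i}{x}$, multiply over $i\in A$, and sum over the vectors $x$ orthogonal to all $c_i$, $i\in A$. Expanding the product gives
\begin{equation}
\E|\ker M(z)|=\sum_{J,L}(-1)^{|L|}r^{|J|-k}N(J,L).
\label{eq:expand}
\end{equation}
The sum is over the $3^k$ pairs of disjoint subsets of $A$. The number $N(J,L)$ counts the vectors orthogonal to $c_i$ for $i\in A$, to $a_i$ and $b_i$ for $i\in J$, and to $b_i$ for $i\in L$. These are $k+m$ distinct columns, where $m=2|J|+|L|$.

Write $N(J,L)=r^{k-m}+1+\delta(J,L)$. The first two terms contribute
\begin{equation*}
r^k\Big(\frac1r+\frac1{r^2}-\frac1{r^2}\Big)^k+\Big(\frac1r+1-\frac1r\Big)^k=2
\end{equation*}
to \eqref{eq:expand}. The defect condition controls the third:
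\begin{itemize}
\item If $m\leq k-g$, then $N=r^{k-m}$ and $|\delta|=1$.
\item If $k-g<m\leq k+g$, then $1\leq N\leq r^g$ and $r^{k-m}\leq r^g$, so $|\delta|\leq r^g$.
\item If $m>k+g$, then $N=1$ and $|\delta|=r^{k-m}$.
\end{itemize}
We always have $|J|\leq m/2$. In the first two cases this gives $r^{|J|-k}|\delta|\leq r^{(3g-k)/2}$. In the last it gives $r^{|J|-k}|\delta|\leq r^{-m/2}$. Both bounds are at most $r^{-k/4}$, so
\begin{equation*}
\E|\ker M(z)|\leq2+(3r^{-1/4})^k\leq3.
\end{equation*}
\end{proof}

Combining Lemmas \ref{lem1} and \ref{lem3} proves our first main result.

\begin{Theorem}
\label{thm1}
Let $1\leq k\leq n$, let $r>(en/k)^{33}$ be a prime power, and let $q=r^2$. There is a strong $\varepsilon$-MDS code of length $n$ and dimension $k$ over $q$ symbols with
\begin{equation*}
\varepsilon=\frac{2}{\sqrt q-1}.
\end{equation*}
Its encoder has degree at most two over $\F_r$, and a message determined by $k$ coordinates is recovered by solving $2k$ linear equations.
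\end{Theorem}

The construction can be made explicit. If $r$ is a square, the tower of Garcia and Stichtenoth \cite{gs} consists of curves of unbounded genus whose ratio of rational points to genus tends to $\sqrt r-1$. Fix a rate $0<R<1$ with $\sqrt r>1+18/R$. All high enough curves in the tower then have $3n+1$ rational points for some $n$ with $g\leq Rn/6$. Lemma \ref{lem3} applies to these lengths for every $Rn\leq k\leq n$.

\subsection{Two Layers That Seed Each Other}

When $k$ is much smaller than $n$, we generalize the example of Section \ref{sec2:d}. Let $r$ and $t$ be prime powers. A \textit{\textbf{menu}} assigns a vector $a_i(s)\in\F_t^k$ to each $i\in[n]$ and $s\in\F_r$. For $|A|=k$ and $s\in\F_r^A$, let $M_A(s)$ be the square matrix with rows $a_i(s_i)$. The menu has \textit{\textbf{loss}} at most $\alpha$ if $\E\nul M_A(s)\leq\alpha$ for every $A$, where $s$ is uniform.

\begin{Lemma}
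\label{lem4}
Suppose there is a menu of loss at most $\alpha$, and let $\mu\geq\alpha+1/(r-1)$ satisfy
\begin{equation}
\mu t^k>6k\ln\binom nk.
\label{eq:seed}
\end{equation}
Then there is a strong $2\mu$-MDS code of length $n$ and dimension $k$ over $q=rt$ symbols.
\end{Lemma}
\begin{proof}
For each $i\in[n]$ and $u\in\F_t^k$, choose $b_i(u)\in\F_r^k$ and $c_i(u)\in\F_r$ uniformly and independently. A message is a pair $(u,v)\in\F_t^k\times\F_r^k$, and its $i$th symbol is $(s_i,y_i)$, where
\begin{equation*}
s_i=\ip{b_i(u)}{v}+c_i(u),\qquad y_i=\ip{a_i(s_i)}{u}.
\end{equation*}
The encoder uses $u$ to choose the equations for $v$, and the values of those equations to choose the equations for $u$.

Fix $A$, and let $B_A(u)$ be the matrix with rows $b_i(u)$, $i\in A$. The symbols on $A$ confine $u$ to a coset of $\ker M_A(s_A)$. Given $u$, they confine $v$ to a coset of $\ker B_A(u)$. Since $r,t\leq q$, both the failure probability and $H(W|X_A)$ are at most the average over $u$ of
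\begin{equation*}
Z_A(u)=\nul B_A(u)+r^{-k}\sum_v\nul M_A\big(s_A(u,v)\big).
\end{equation*}

Now regard the $Z_A(u)$ as functions of the random tables. They are independent for different $u$ and lie in $[0,2k]$. The offsets $c_i(u)$ make $s_A(u,v)$ uniform, so Lemma \ref{lem2} gives $\E Z_A(u)\leq\mu$. By the Chernoff bound, their average exceeds $2\mu$ with probability at most $\exp(-\mu t^k/(6k))$. By \eqref{eq:seed}, some choice of tables works for all $\binom nk$ sets $A$.
\end{proof}

\subsection{Alphabets of Polylogarithmic Size}

It remains to find short menus. The difficulty is that the loss must be small for every $A$, although each coordinate offers only a few vectors in a space of large dimension.

\begin{Lemma}
\label{lem5}
There is an absolute constant $C_0\geq1$ with the following property. Let $t\geq4$ and $\Lambda=\ln(etn/k)$. If $r\geq C_0t\Lambda^3$, then there is a menu of loss at most $2/(t-1)$.
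\end{Lemma}
\begin{proof}
Put $\rho=r/t$, $\eta=4\sqrt{\Lambda/\rho}$ and $d=\lfloor3\eta k\rfloor$. Then $\eta\leq\eta\Lambda\leq4/\sqrt{C_0}$. Choose all the vectors $a_i(s)$ uniformly and independently, and define
\begin{equation*}
\psi_i(u)=\frac1r\sum_{s\in\F_r}\big(t\,\mathbf{1}[\ip{a_i(s)}{u}=0]-1\big).
\end{equation*}
We claim that with positive probability the following hold.
\begin{itemize}
\item[(a)] $\sum_{i\in A}|\psi_i(u)|\leq\eta k$ for all $|A|=k$ and $u\neq0$.
\item[(b)] Any $d$ or fewer menu vectors taken from distinct coordinates are linearly independent.
\end{itemize}

For $u\neq0$, the variables $\rho\psi_i(u)$ are independent over $i$, and each is a binomial variable of mean $\rho$ with its mean subtracted. Hence $\E\exp(\theta\rho|\psi_i(u)|)\leq2e^{\rho\theta^2}$ for $0\leq\theta\leq1$. Taking $\theta=\eta/2$ in Markov's inequality, a given pair $(A,u)$ violates (a) with probability at most
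\begin{equation*}
\big(2e^{-\eta^2\rho/4}\big)^k=\big(2e^{-4\Lambda}\big)^k.
\end{equation*}
There are at most $e^{\Lambda k}$ such pairs, so (a) fails with probability less than $1/2$.

Property (b) is vacuous if $d=0$. Otherwise, each nontrivial linear combination vanishes with probability $t^{-k}$, so (b) fails with probability at most
\begin{equation*}
\Big(\frac{enrt}{d}\Big)^dt^{-k}\leq\Big(\frac{enrt}{3\eta k}\Big)^{3\eta k}t^{-k}.
\end{equation*}
Substituting $r=16t\Lambda/\eta^2$ gives
\begin{equation*}
3\eta\ln\frac{enrt}{3\eta k}\leq3\eta\Big(3\Lambda+3\ln\frac1\eta+2\Big),
\end{equation*}
which is at most $\ln2$ when $C_0$ is large. So (b) fails with probability at most $(2/t)^k\leq1/2$, proving the claim.

Fix a menu satisfying (a) and (b), and a set $A$. Writing $\psi_J=\prod_{i\in J}\psi_i$, we have
\begin{align*}
\E|\ker M_A(s)|-1&=\sum_{u\neq0}\prod_{i\in A}\frac{1+\psi_i(u)}{t}\\
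&=t^{-k}\sum_{J\subseteq A}\sum_{u\neq0}\psi_J(u).
\end{align*}
The empty set contributes at most $1$. If $1\leq|J|\leq d$, then (b) shows that $\psi_J(u)$ sums to zero over all $u$. Since $\psi_J(0)\geq0$, these sets contribute at most $0$. For the remaining sets, (a) gives
\begin{align*}
\sum_{|J|>d}|\psi_J(u)|&\leq2^{-d-1}\prod_{i\in A}\big(1+2|\psi_i(u)|\big)\\
&\leq2^{-3\eta k}e^{2\eta k}\leq1
\end{align*}
for each $u\neq0$. The total is at most $2$, and Lemma \ref{lem2} completes the proof.
\end{proof}

\begin{Theorem}
\label{thm2}
There is an absolute constant $C$ such that, for all $2\leq k\leq n$ and $0<\varepsilon<1$, a strong $\varepsilon$-MDS code of length $n$ and dimension $k$ exists over an alphabet whose size is a power of two and satisfies
\begin{equation*}
q\leq C\Big(\ln\frac{en}{k}+\frac1\varepsilon\Big)^5.
\end{equation*}
\end{Theorem}
\begin{proof}
Let $\lambda=\ln(en/k)\geq1$. Let $t$ be the least power of two with $t\geq8\lambda+6/\varepsilon$, and let $r$ be the least power of two allowed by Lemma \ref{lem5}. Take $\mu=3/(t-1)$. Then
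\begin{equation*}
\mu t^k>3t^{k-1}\geq3\cdot8^{k-1}\lambda\geq6k^2\lambda\geq6k\ln\binom nk,
\end{equation*}
so Lemma \ref{lem4} applies, and $2\mu\leq\varepsilon$. Finally, $\Lambda=\lambda+\ln t\leq2t$, which gives $q=rt\leq16C_0t^5$.
\end{proof}

\subsection{The Greatest Length at a Fixed Order}

For fixed $k$, all coordinates can share one menu, and its size need not depend on $n$. This settles the approximate counterpart of the length problem for MDS codes, up to the constant in the exponent.

\begin{Theorem}
\label{thm3}
Fix $k\geq2$ and $0<\varepsilon<4/9$. Let $N(q)$ be the greatest length of an $\varepsilon$-MDS code of dimension $k$ over $q$ symbols. There is a constant $c=c(k,\varepsilon)>0$ such that, for every sufficiently large integer $q$,
\begin{equation*}
2^{cq^k}\leq N(q)\leq2^{q^k}.
\end{equation*}
The upper bound holds for all $q\geq2$.
\end{Theorem}
\begin{proof}
For the upper bound, split the alphabet into parts $Q_0$ and $Q_1$ of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. If $n>2^{q^k}$, then two coordinates send exactly the same messages into $Q_0$. On a set $A$ containing both, the number of patterns that occur is at most
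\begin{equation*}
\big(|Q_0|^2+|Q_1|^2\big)q^{k-2}\leq\tfrac59q^k.
\end{equation*}
So $A$ determines at most $5/9$ of the messages, and $\varepsilon\geq4/9$.

For the lower bound, fix a prime power $r$ with
\begin{equation*}
\frac1r\binom k2+\frac1{r-1}\leq\frac\varepsilon4,
\end{equation*}
and let $t$ be the largest prime not exceeding $q/r$. By the prime number theorem, for large $q$ we have $t\geq r$ and $(rt/q)^k\geq1-\varepsilon/2$. Choose distinct points $\xi_s\in\F_t$ for $s\in\F_r$, and set
\begin{equation*}
a_i(s)=(1,\xi_s,\ldots,\xi_s^{k-1}).
\end{equation*}
The rank of $M_A(s)$ is the number of distinct entries of $s$. Its nullity is therefore at most the number of pairs of equal entries, so the loss is at most $\binom k2/r$.

Lemma \ref{lem4}, with $\mu=\varepsilon/4$, now gives an $(\varepsilon/2)$-MDS code over $rt$ symbols for every $n\geq k$ with $\ln n<\varepsilon t^k/(24k^2)$. This allows $\ln n$ to be a constant multiple of $q^k$. If $q>rt$, add $q^k-(rt)^k$ messages and send them all to the constant word in an unused symbol. They collide with none of the original messages, and they form at most an $\varepsilon/2$ fraction of the total.
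\end{proof}

The error cannot be made arbitrarily small on a given alphabet. We prove the following in the Appendix.

\begin{Proposition}
\label{prop1}
If $k\geq2$ and $n-k+2\geq200q$, then every $\varepsilon$-MDS code of length $n$ and dimension $k$ over $q$ symbols has $\varepsilon\geq1/(200q)$.
\end{Proposition}

For $k=2$ and $1/n\leq\varepsilon<4/9$, Theorem \ref{thm3} and Proposition \ref{prop1} give $q\geq\sqrt{\log_2n}$ and $q\geq1/(200\varepsilon)$. A bound valid for all orders, like that of Theorem \ref{thm2}, must therefore grow polynomially in both $\ln n$ and $1/\varepsilon$ in this range.

\section{RELATED WORK}
\label{sec5}

The closest earlier results on multivariate information are those of Buzzi and Zambotti \cite{bz}. They used uniform distributions on random supports to approximate \eqref{eq:exact} over a fixed alphabet, with an error of $o(n)$ on most subsets. In \eqref{eq:approx} the error is a small constant on all subsets. In design theory, arrays in which every $k$ columns display a prescribed number of distinct patterns are called partial covering arrays \cite{sarkar}. An $\varepsilon$-MDS code displays at least $(1-\varepsilon)q^k$ patterns using only $q^k$ rows. The phrase ``approximate MDS'' has also been used in a different sense, for linear codes whose weight spectrum is close to that of an MDS code \cite{ganesan}.

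Several ingredients of our constructions are familiar. Letting an inner code depend on the outer codeword is a standard generalization of MacNeish's product; see \cite{potapov}. Attaching coefficients to a random linear combination is the basis of practical network coding \cite{chou}, where the coefficients are overhead. Guruswami and Smith \cite{gursmith} hide the random seed of a code inside the codeword at a small cost in rate. Gabizon, Raz and Shaltiel \cite{grs} obtain the seed of an extractor from the source itself. Our codes have no room for any overhead, since $k$ symbols must carry exactly $k$ symbols of message. The seed therefore has to be uniform, recoverable, and part of the message all at once.

MDS codes are equivalent to ideal threshold secret sharing schemes, and perfect schemes with a threshold strictly between $1$ and $n$ require an alphabet of size linear in $n$ \cite{bgk}. Relaxed notions were studied by Kaced \cite{kaced}, and Lin et al.\ \cite{lin} obtain binary shares by allowing a small error and a gap between the privacy and reconstruction thresholds. In Theorem \ref{thm1}, regard one coordinate as a random secret and the others as shares. Any $k$ shares recover the secret with probability at least $1-\varepsilon$. The secret and any $k-1$ shares are jointly within $\varepsilon$ of uniform. The shares have the same size as the secret and there is no gap, although both guarantees are averages over the secret.

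The quantum analogue of \eqref{eq:exact} with $n=2k$ is an \textit{\textbf{absolutely maximally entangled}} state, which is maximally entangled across every division of its $n$ sites into two halves. With $q$ levels per site, such a state can exist only if $n\leq2(q^2-1)$ \cite{scott}. A random state does not approach this ideal as $q$ grows, since it falls short by about half a nat \cite{page}. Exact and approximate quantum codes are known to behave very differently over large alphabets \cite{cgs}. Theorem \ref{thm1} gives a separation of this kind for entanglement, with a bounded number of levels.

\begin{Corollary}
Let $q=r^2$ for a prime power $r>(2e)^{33}$. For every even $n$, there is a pure state on $n$ sites with $q$ levels which, for every division into two halves, has inner product at least $1-4/(\sqrt q-1)$ with a state that is maximally entangled across that division.
\end{Corollary}
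\begin{proof}
Take the code of Theorem \ref{thm1} with $k=n/2$, and form the uniform superposition of its distinct words, of which there are at most $q^k$. Fix a half $A$. At least $(1-2\varepsilon)q^k$ messages are determined both by $A$ and by its complement. Their words define a partial bijection from $Q^A$ to $Q^{[n]\setminus A}$. Extend it to a bijection $\pi$. The state $q^{-k/2}\sum_x|x\rangle|\pi(x)\rangle$ is maximally entangled, and its inner product with ours is at least $1-2\varepsilon$.
\end{proof}

\section{DISCUSSION AND FUTURE WORK}
\label{sec6}

Systems whose parts have boundedly many states can display dependence of an almost perfectly sharp order, uniformly over all subsets and at any size. The distributions that do so are neither linear nor unstructured. Beyond the lengths of MDS codes, every matroid representable over $\F_q$ differs from $U_{k,n}$ by a full unit of rank on some set, while the entropies in Theorem \ref{thm1} differ from it by at most $2/(\sqrt q-1)$. These results do not bear on the exact MDS conjecture. Nor do they identify the exact maximizers of the Cohesion sum, which rewards only the average over subsets.

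Three questions remain open. First, at a fixed rate strictly between $0$ and $1$, and on the alphabets of Theorem \ref{thm1}, the least error of a long code lies between constant multiples of $1/q$ and $1/\sqrt q$. We do not know which is closer to the truth. Second, our constructions split each symbol into two parts. Padding removes this restriction when $k$ is fixed, but we do not know whether a fixed prime alphabet admits a small error at a fixed rate and unbounded length. Third, Theorem \ref{thm3} gives lengths that are doubly exponential in $k$ when $q$ is large compared with $k$. When $q$ is fixed and $k$ grows, our codes have length proportional to $k$, and it would be interesting to know whether a small error forces this.

\section*{APPENDIX}

\subsection*{Proof of Proposition \ref{prop1}}

We may assume that $\varepsilon\leq1/8$. Fix a set $B$ of $k-2$ coordinates, let $m=n-k+2$ be the number of other coordinates, and let $\ell=\lfloor q/2\rfloor\geq q/3$. The \textit{cell} of a message $w$ is the set of messages that agree with it on $B$. For $i\notin B$, let $L_i(w)$ be the set of messages that agree with it on $B\cup\{i\}$.

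Call a cell large if it has more than $2q^2$ members. A fixed set $B\cup\{i,j\}$ determines at most $q^2$ members of any cell, so at most a $2\varepsilon$ fraction of the messages lie in large cells. Put $h(w)=0$ for these messages. For the others, let $h(w)$ be the number of $i\notin B$ with $|L_i(w)|>\ell$. For each $i$, at most $\ell q^{k-1}\leq q^k/2$ messages have $|L_i(w)|\leq\ell$. Hence
\begin{equation*}
\E h(W)\geq m\big(\tfrac12-2\varepsilon\big)\geq m/4.
\end{equation*}

Let $b(w)$ be the number of ordered pairs of distinct $i,j\notin B$ for which $B\cup\{i,j\}$ does not determine $w$. Then $\E b(W)\leq\varepsilon m^2$. For each $i$ counted by $h(w)$, choose $\ell$ members of $L_i(w)\setminus\{w\}$. These sets lie in a cell of size at most $2q^2$, and two of them can meet only if their indices are counted by $b(w)$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\big(\ell h(w)\big)^2\leq2q^2\ell\big(h(w)+b(w)\big).
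\end{equation*}
Averaging over $w$ yields $\ell m^2/16\leq2q^2(m+\varepsilon m^2)$. Therefore
\begin{equation*}
\varepsilon\geq\frac1{96q}-\frac1m\geq\frac1{200q}.
\end{equation*}

\begin{thebibliography}{99}

\bibitem{reing} K. Reing, G. Ver Steeg, and A. Galstyan, ``Maximizing multivariate information with error-correcting codes,'' arXiv:1811.10839, 2018.

\bibitem{fujishige} S. Fujishige, ``Polymatroidal dependence structure of a set of random variables,'' \textit{Information and Control}, vol. 39, 1978.

\bibitem{bush} K. A. Bush, ``Orthogonal arrays of index unity,'' \textit{Ann. Math. Statist.}, vol. 23, 1952.

\bibitem{mws} F. J. MacWilliams and N. J. A. Sloane, \textit{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{stichtenoth} H. Stichtenoth, \textit{Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.

\bibitem{mu} M. Mitzenmacher and E. Upfal, \textit{Probability and Computing}. Cambridge University Press, 2005.

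\bibitem{gs} A. Garcia and H. Stichtenoth, ``A tower of Artin--Schreier extensions of function fields attaining the Drinfeld--Vladut bound,'' \textit{Invent. Math.}, vol. 121, 1995.

\bibitem{bz} J. Buzzi and L. Zambotti, ``Approximate maximizers of intricacy functionals,'' arXiv:0909.2120, 2009.

\bibitem{sarkar} K. Sarkar, C. J. Colbourn, A. De Bonis, and U. Vaccaro, ``Partial covering arrays: Algorithms and asymptotics,'' \textit{Theory Comput. Syst.}, vol. 62, 2018.

\bibitem{ganesan} G. Ganesan, ``Approximate MDS property of linear codes,'' arXiv:2108.07651, 2021.

\bibitem{potapov} V. N. Potapov, ``Embedding in MDS codes and Latin cubes,'' arXiv:2109.14962, 2021.

\bibitem{chou} P. A. Chou, Y. Wu, and K. Jain, ``Practical network coding,'' in \textit{Proc. Allerton Conference}, 2003.

\bibitem{gursmith} V. Guruswami and A. Smith, ``Optimal rate code constructions for computationally simple channels,'' \textit{J. ACM}, vol. 63, 2016.

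\bibitem{grs} A. Gabizon, R. Raz, and R. Shaltiel, ``Deterministic extractors for bit-fixing sources by obtaining an independent seed,'' \textit{SIAM J. Comput.}, vol. 36, 2006.

\bibitem{bgk} A. Bogdanov, S. Guo, and I. Komargodski, ``Threshold secret sharing requires a linear size alphabet,'' in \textit{Proc. TCC}, 2016.

\bibitem{kaced} T. Kaced, ``Almost-perfect secret sharing,'' arXiv:1103.2544, 2011.

\bibitem{lin} F. Lin, M. Cheraghchi, V. Guruswami, R. Safavi-Naini, and H. Wang, ``Secret sharing with binary shares,'' arXiv:1808.02974, 2018.

\bibitem{scott} A. J. Scott, ``Multipartite entanglement, quantum-error-correcting codes, and entangling power of quantum evolutions,'' \textit{Phys. Rev. A}, vol. 69, 052330, 2004.

\bibitem{page} D. N. Page, ``Average entropy of a subsystem,'' \textit{Phys. Rev. Lett.}, vol. 71, 1993.

\bibitem{cgs} C. Cr\'epeau, D. Gottesman, and A. Smith, ``Approximate quantum error-correcting codes and secret sharing schemes,'' arXiv:quant-ph/0503139, 2005.

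\end{thebibliography}

\end{document}
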